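# A Wiener-type test for $\mathrm L^p$-admissibility of Dirichlet boundary control on bounded open sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize $\mathrm L^p$-admissibility of Dirichlet boundary control for the heat equation on every bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$, with real, symmetric, bounded, measurable and uniformly elliptic coefficients. The state space is $\mathrm L^q(\Omega)$ and the input space is $\mathrm L^s(\sigma)$ for any finite measure $\sigma$ on $\partial\Omega$, where $1<q<\infty$, $1\le s\le\infty$ and $1<p\le\infty$. The admissibility constant is comparable, uniformly in $\Omega$ and $\sigma$, to a dyadic series built from local stationary problems. For bounded boundary values and $p<\infty$, the series can be expressed by capacities.

For the Laplacian with $\mathrm L^2$ state and input spaces, we show that the familiar threshold $p=4$ can be moved to any value in $[4,\infty]$ on planar Jordan domains. On such domains, admissibility of all scalar input directions, even with uniform constants, does not imply admissibility. For the Laplacian on bounded corkscrew domains with Ahlfors regular boundary and $d\ge3$, the classical short-time rate of the admissibility constant holds for $s=q$ and surface measure exactly when the elliptic $\mathrm L^q$ Dirichlet problem is solvable.

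**Keywords:** admissible operator, boundary control, harmonic measure, Wiener criterion, Weiss conjecture.

**Mathematics Subject Classification (2020):** 93C25, 93C20, 35K20, 31B15, 47D06.

## 1 Introduction

### 1.1 Admissible control operators

Let $A$ generate a $\mathrm C_0$-semigroup $T$ on a Banach space $X$ with extrapolation space $X_{-1}$, and let $B\in\mathcal L(U,X_{-1})$. For the system $\dot x=Ax+Bu$ and $\tau>0$, denote by $K_p(\tau)\in[0,\infty]$ the best constant in

$$\Big\|\int_0^\tau T(t)Bu(t)\,\mathrm dt\Big\|_X\le K_p(\tau)\,\|u\|_{\mathrm L^p([0,\tau],U)}.$$

Following Weiss [24], $B$ is called *$\mathrm L^p$-admissible* if this constant is finite for some, and then all, $\tau$. The property persists when $p$ increases. For exponentially stable semigroups it coincides with infinite-time admissibility and with input-to-state stability with respect to $\mathrm L^p$, see [14].

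### 1.2 Dirichlet control without boundary regularity

Let $d\ge2$. Let $a$ be a measurable field of real symmetric matrices on $\mathbb R^d$ with $\Lambda^{-1}I\le a\le\Lambda I$. For a bounded open set $O$ we use the following notation.

- $L_O$ is the operator $-\operatorname{div}(a\nabla\,\cdot\,)$ with form domain $\mathrm H_0^1(O)$, and $T_O(t)=\mathrm e^{-tL_O}$.
- $\omega_O^\xi$ is the elliptic measure with pole $\xi\in O$. For $a=I$ this is harmonic measure.
- $D_Og(\xi)=\int g\,\mathrm d\omega^\xi_O$ is the Dirichlet map.
- $e_O=L_O^{-1}1$ is the torsion function.

We fix a nonempty bounded open set $\Omega$ and omit the index if $O=\Omega$. We also fix a finite Borel measure $\sigma$ on $\partial\Omega$ and consider

$$\dot x=\operatorname{div}(a\nabla x)\ \text{ in }\Omega,\qquad x=u\ \text{ on }\partial\Omega,\qquad X=\mathrm L^q(\Omega),\quad U=\mathrm L^s(\sigma).\tag{1}$$

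Throughout, $1<q<\infty$, $1\le s\le\infty$ and $1<p\le\infty$. The exponents $r$ and $\rho$ are given by

$$\frac1r=\Big(\frac1q-\frac1p\Big)_+,\qquad\frac1\rho=\Big(\frac1q-\frac1s\Big)_+.$$

**Definition 1.1.** System (1) is *well defined* if $D$ induces a bounded operator from $U$ to $X$. We then set $A=-L$ and $B=-A_{-1}D$. We call (1) $\mathrm L^p$-admissible if it is well defined and $B$ is $\mathrm L^p$-admissible. If it is not well defined, we set $K_p(\tau)=\infty$.

On smooth domains this is the usual state space form. Since $\Omega$ is bounded, $T$ is exponentially stable.

### 1.3 What is known about sharp exponents

Suppose that $\Omega$ is smooth, $a=I$, $X=\mathrm L^2(\Omega)$ and $U=\mathrm L^2(\partial\Omega)$. Trace theorems then give admissibility for $p>4$, see [17, 22]. Preußler and Schwenninger [22] show that on an interval it fails at $p=4$, although the Weiss condition

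$$\sup_{\operatorname{Re}\lambda>0}(\operatorname{Re}\lambda)^{1/p}\|R(\lambda,A)B\|<\infty\tag{2}$$

holds for this exponent. They point out the lack of a sharp test when $p>2$ and $U$ is infinite-dimensional. The criteria based on (2), due to Le Merdy [18] and Haak and Kunstmann [12], apply to general self-adjoint generators only for $p\le2$. The summability criteria of Jacob, Partington and Pott [15], and their extension to $p=\infty$ in [16], concern diagonal systems with scalar input. Sufficient conditions based on positivity are given in [2].

Parabolic estimates for rough boundary data have been proved under assumptions on the boundary. See [6] for the half-space, [9] for $\mathrm C^1$ domains and [10] for Lipschitz domains.

On the elliptic side, Dahlberg [8] solved the $\mathrm L^2$ Dirichlet problem on Lipschitz domains. It is classical that this fails for a slit. Among corkscrew domains with Ahlfors regular boundary, solvability for some finite exponent was characterized geometrically by Azzam, Hofmann, Martell, Mourgoglou and Tolsa [3]. The closest precedent for our test is [19, Theorem 1.22] by Mourgoglou, Poggi and Tolsa. For the same class of domains, they test solvability of the elliptic problem on local torsion functions.

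### 1.4 Aims

Our main result, Theorem 3.4, determines $K_p(\tau)$ for (1) up to constants depending only on $d,\Lambda,p,q$. It assumes no regularity, thickness or connectivity of $\Omega$, and no doubling property of $\sigma$. Well-definedness is part of the conclusion. As in Wiener's criterion, the test is a series of quantities obtained from stationary problems on small cubes.

We draw three main consequences.

(i) For $s=\infty$ and $p<\infty$, admissibility is decided by volumes and capacities. In particular it does not depend on $a$ (Corollary 4.1).

(ii) For $a=I$ and $d\ge 3$, consider a corkscrew domain with Ahlfors regular boundary, with $s=q$ and surface measure. The short-time rate of a smooth domain holds for some $q$ exactly when the boundary is uniformly rectifiable and the weak local John condition holds (Theorem 4.5). This consequence uses [3] and [20].

(iii) For $a=I$, $q=s=2$ and arc length, every interval $(p_0,\infty]$ or $[p_0,\infty]$ contained in $(4,\infty]$ is the set of admissible exponents of a planar Jordan domain. Moreover, the reduction to scalar inputs proposed in [22, Section 5] can fail for the heat equation at every $p\in(4,\infty]$ (Theorem 5.2).

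Section 2 separates the time scales, and Section 3 localizes each scale in space. We write $t_k=4^{-k}$ and $I_k=(t_{k+1},t_k]$ for $k\in\mathbb Z$. In these two sections, implicit constants depend only on $d,\Lambda,p,q$.

## 2 Positive systems and summation over time scales

In this section $T(t)=\mathrm e^{-tL}$ is any symmetric sub-Markovian semigroup over a $\sigma$-finite measure space, and $U$ is any Banach lattice. Let $S(t)\colon U\to\mathrm L^q$, $t>0$, be bounded positive operators with

$$S(t+t')=T(t')S(t).$$

The model is $S(t)=T(t)B$. Put $\Phi u=\int_0^\infty S(t)u(t)\,\mathrm dt$. Let $K$ be the best constant in $\|\Phi u\|_q\le K\|u\|_p$ for $u$ with compact support in $(0,\infty)$.

The next estimate is in the spirit of the Muckenhoupt–Wheeden and Wolff inequalities [21, 13]. Positivity allows a sum over scales to be replaced by an $\ell^q$-sum. The exponent $r$ is the one found for diagonal systems in [15].

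**Proposition 2.1.** *With $V_k=\int_{I_k}S(t)\,\mathrm dt$ we have*

$$\big\|\big(t_k^{-1/p}\|V_k\|\big)_{k\in\mathbb Z}\big\|_{\ell^r}\lesssim K\lesssim W:=\big\|\big(t_k^{1/p'}\|S(t_k)\|\big)_{k\in\mathbb Z}\big\|_{\ell^r}.$$

*Proof.* For the lower bound take $u=\sum_k\alpha_k|I_k|^{-1/p}g_k1_{I_k}$. Here $\alpha\ge0$ is finitely supported and the $g_k\ge0$ are unit vectors. Then $\|u\|_p=\|\alpha\|_{\ell^p}$, and positivity gives

$$\|\Phi u\|_q^q\ge\sum_k\alpha_k^q|I_k|^{-q/p}\|V_kg_k\|_q^q.$$

The claim follows by taking the supremum over the $g_k$ and $\alpha$.

For the upper bound, replace $S(t)$ by $\mathrm e^{-\eta t}S(t+\eta)$ and $L$ by $L+\eta$, where $\eta>0$. This does not increase $W$, and we can let $\eta\to0$ at the end. We may thus assume that $K<\infty$ and that $\|T(t)\|$ and $\|S(t)\|$ are bounded by a decaying exponential.

Set $x_k(u)=\Phi(u1_{I_k})$, and let $N$ be the best constant in

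$$\Big\|\Big(\sum_k|x_k(u)|^2\Big)^{1/2}\Big\|_q\le N\|u\|_p.$$

We prove that $N^2\lesssim KW$ and $K\lesssim N$. Since $K<\infty$, these imply $K\lesssim W$.

*First inequality.* Positivity gives $\sum_k|x_k(u)|\le\Phi|u|$. As $\|S(t)\|$ is nonincreasing,

$$\|x_k(u)\|_q\le t_k^{1/p'}\|S(t_{k+1})\|\,\|u1_{I_k}\|_p.$$

Hölder's inequality for sequences therefore yields

$$\big\|\sup_k|x_k(u)|\big\|_q\le\Big(\sum_k\|x_k(u)\|_q^q\Big)^{1/q}\lesssim W\|u\|_p.$$

Now use $\sum|x_k|^2\le(\sum|x_k|)\sup|x_k|$ and the Cauchy–Schwarz inequality.

*Second inequality.* Let $\theta=1/(2p')$ and $\psi(z)=z^\theta\mathrm e^{-z}$. By Cowling's theorem [7], $L$ has a bounded $\mathrm H^\infty$-calculus on $\mathrm L^{q'}$ on a sector of half-angle less than $\pi/2$. The angle and the bound depend only on $q$. On that sector $\sum_k|\psi(t_kz)|$ is bounded. Khintchine's inequality in $\mathrm L^{q'}$ and duality then give

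$$\Big\|\sum_k\psi(t_{k+2}L)y_k\Big\|_q\lesssim\Big\|\Big(\sum_k|y_k|^2\Big)^{1/2}\Big\|_q.\tag{3}$$

Let $u_k=(u1_{I_k})(\,\cdot+t_{k+2})$ and $y_k=(t_{k+2}L)^{-\theta}\Phi u_k$. Then $x_k(u)=\psi(t_{k+2}L)y_k$. The formula $L^{-\theta}=\Gamma(\theta)^{-1}\int_0^\infty t^{\theta-1}T(t)\,\mathrm dt$ shows that $y_k=\Phi v_k$, where

$$v_k(t)=\frac{t_{k+2}^{-\theta}}{\Gamma(\theta)}\int_0^t(t-t')^{\theta-1}u_k(t')\,\mathrm dt'.$$

The function $v_k$ vanishes outside $\bigcup_{m\ge-1}I_{k-m}$, and

$$\|v_k1_{I_{k-m}}\|_p\lesssim4^{m(\theta-1/p')}\|u_k\|_p=4^{-m\theta}\|u_k\|_p.$$

For $|m|\le1$ this is Young's inequality. For $m\ge2$ it follows from Hölder's inequality, because $t-t'\simeq4^mt_k$ in the integral.

Thus $w_m=\sum_kv_k1_{I_{k-m}}$ has compact support and satisfies $\|w_m\|_p\lesssim4^{-m\theta}\|u\|_p$. Moreover $y_k=\sum_{m\ge-1}x_{k-m}(w_m)$. By (3) and the triangle inequality,

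$$\|\Phi u\|_q\lesssim\sum_{m\ge-1}N\|w_m\|_p\lesssim N\|u\|_p.\qquad\square$$

## 3 A characterization by local elliptic measures

### 3.1 Probabilistic representation

We return to (1) and recall some standard facts, see [1, 23] and [11, Chapter 4]. The operator $\operatorname{div}(a\nabla\,\cdot\,)$ on $\mathbb R^d$ generates a strong Markov process $(Z_t,\mathbb P^\xi)$ with continuous paths. Its transition density has two-sided Gaussian bounds, and

$$\mathbb P^\xi\Big(\sup_{t'\le t}|Z_{t'}-\xi|\ge b\Big)\le C\mathrm e^{-cb^2/t}.\tag{4}$$

The constants depend only on $d$ and $\Lambda$. If $\zeta_O$ is the exit time from a bounded open set $O$, then

$$T_O(t)f(\xi)=\mathbb E^\xi[f(Z_t);\,t<\zeta_O],\qquad D_Og(\xi)=\mathbb E^\xi g(Z_{\zeta_O}),\qquad e_O(\xi)=\mathbb E^\xi\zeta_O\lesssim(\operatorname{diam}O)^2.$$

For bounded Borel $g$ put $S_O(t)g=L_OT_O(t)D_Og$. If (1) is well defined, then $S(t)=T(t)B$. The Markov property gives

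$$(T_O(t)-T_O(t'))D_Og(\xi)=\mathbb E^\xi[g(Z_{\zeta_O});\,t<\zeta_O\le t'],\qquad0\le t<t'.$$

Hence $S_O(t)$ is positive, and for $\varphi,g\ge0$,

$$\int_0^\infty\varphi(t)S_O(t)g\,\mathrm dt=\mathbb E^{\,\cdot}[\varphi(\zeta_O)g(Z_{\zeta_O})].\tag{5}$$

By symmetry of $T_O$, every $v\in\mathcal D(L_O)\subset\mathrm L^2(O)$ also satisfies

$$\langle D_Og,L_Ov\rangle=\lim_{\varepsilon\to0}\frac1\varepsilon\int_Ov(\xi)\,\mathbb E^\xi[g(Z_{\zeta_O});\,\zeta_O\le\varepsilon]\,\mathrm d\xi.\tag{6}$$

This formula replaces the normal derivative of $v$, which need not exist.

### 3.2 Localization in space

Let $\mathcal Q_k$ be the family of half-open dyadic cubes of side $2^{-k}$. For $b>1$, let $bQ$ be the open concentric cube with $b$ times the side of $Q$. Functions on $\partial\Omega$ are extended by zero.

**Definition 3.1.** For $Q\in\mathcal Q_k$, put $h=2^{-k}$ and $O=\Omega\cap3Q$. Define a measure on $\partial\Omega$ by

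$$\nu_Q(E)=h^{-d-2}\int_Oe_O(\xi)\,\omega_O^\xi(E\cap Q)\,\mathrm d\xi.$$

Let $\kappa(Q)=\|\mathrm d\nu_Q/\mathrm d\sigma\|_{\mathrm L^{s'}(\sigma)}$, with $\kappa(Q)=\infty$ unless $\nu_Q\ll\sigma$. Finally set

$$\gamma_k=2^{-kd/q}\,\big\|(\kappa(Q))_{Q\in\mathcal Q_k}\big\|_{\ell^\rho}.$$

Write $\nu_Q(g)=\int g\,\mathrm d\nu_Q$ and

$$G_k(g)=2^{-kd/q}\Big(\sum_{Q\in\mathcal Q_k}\nu_Q(g)^q\Big)^{1/q}.$$

The cubes in $\mathcal Q_k$ are disjoint. By Hölder's inequality and its converse, $\gamma_k$ is therefore the best constant in

$$G_k(g)\le\gamma_k\|g\|_{\mathrm L^s(\sigma)},\qquad g\ge0\text{ bounded and Borel}.\tag{7}$$

The first lemma says that reaching $\partial(3Q)$ inside $\Omega$ is controlled by the lifetime in $O$. Its proof is a variant of the box argument of Bass and Burdzy [4].

**Lemma 3.2.** *Let $w(\xi)=\mathbb E^\xi\zeta_O^2$. Then $\mathbb P^\xi(\zeta_\Omega>\zeta_{3Q})\lesssim h^{-4}w(\xi)$ for all $\xi\in\Omega\cap2Q$.*

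*Proof.* Put $Q_j=(2+2^{-j})Q$ and $\pi_j=\mathbb P^\xi(\zeta_\Omega>\zeta_{Q_j})$ for $j\ge0$. Let $\varepsilon_j=c_04^{-j}h^2$. By (4), we can fix $c_0$ so small that the probability of moving a distance $2^{-j-2}h$ within time $\varepsilon_j$ is at most $1/32$, from any starting point.

On the event $\zeta_\Omega>\zeta_{Q_j}$ we have $\zeta_O\ge\zeta_{Q_j}$. So either $\zeta_O>\varepsilon_j$, or the path reaches $\partial Q_{j+1}$ inside $\Omega$ and then crosses to $\partial Q_j$ within time $\varepsilon_j$. Chebyshev's inequality and the strong Markov property give

$$\pi_j\le\varepsilon_j^{-2}w(\xi)+\tfrac1{32}\pi_{j+1}.$$

Iteration yields $\pi_0\le c_0^{-2}h^{-4}w(\xi)\sum_{j\ge0}(16/32)^j$. $\square$

**Lemma 3.3.** *Let $g\ge0$ be bounded and Borel. With $\lambda=2\cdot4^k$, put $F_kg=\int_0^\infty\lambda t\,\mathrm e^{-\lambda t}S(t)g\,\mathrm dt$. Then*

$$t_k\|S(t_k)g\|_q\lesssim G_k(g)\lesssim\|F_kg\|_q.$$

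*Proof.* Write $t=t_k=h^2$. For bounded $f\ge0$ on $\Omega$ and $Q\in\mathcal Q_k$, set

$$M_Qf=h^{-d}\int_\Omega\exp\big(-c\operatorname{dist}(\eta,3Q)^2/h^2\big)f(\eta)\,\mathrm d\eta,$$

where $c$ is the constant in the Gaussian upper bound.

Start the process at $\xi\in\Omega\cap2Q$ and stop it at $\vartheta=\min\{t/2,\zeta_{3Q}\}$. Then $Z_\vartheta\in\overline{3Q}$ and $t/2\le t-\vartheta\le t$. The strong Markov property, the Gaussian upper bound and Lemma 3.2 give

$$T(t)f(\xi)\lesssim\mathbb P^\xi(\zeta_\Omega>\vartheta)\,M_Qf\le\big(\mathbb P^\xi(\zeta_O\ge t/2)+\mathbb P^\xi(\zeta_\Omega>\zeta_{3Q})\big)M_Qf\lesssim h^{-4}w(\xi)\,M_Qf.\tag{8}$$

Let $g_Q=g1_Q$, and apply (6) on $\Omega$ to

$$\langle S(t)g_Q,f\rangle=\langle Dg_Q,LT(t)f\rangle.$$

A contributing path that starts outside $2Q$, or that starts in $2Q$ and has $\zeta_O<\zeta_\Omega$, moves at least $h/2$ within time $\varepsilon$. By (4), such paths do not affect the limit. All other contributing paths start in $2Q$ and have $\zeta_\Omega=\zeta_O$.

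We may therefore insert (8) and then apply (6) on $O$ to $w=2L_O^{-2}1$. Since $L_Ow=2e_O$, this gives

$$\langle S(t)g_Q,f\rangle\lesssim h^{-4}M_Qf\,\langle D_Og_Q,e_O\rangle=h^{d-2}\nu_Q(g)\,M_Qf.$$

Hölder's inequality shows that $\sum_Q(M_Qf)^{q'}\lesssim h^{-d}\|f\|_{q'}^{q'}$. Summing over $Q$, we obtain $\langle S(t)g,f\rangle\lesssim h^{-2}G_k(g)\|f\|_{q'}$. This proves the first estimate.

For the second, put $v=\lambda L_O(\lambda+L_O)^{-2}D_Og_Q$. If $Z_{\zeta_O}\in\partial\Omega$, then $\zeta_O=\zeta_\Omega$. Hence (5) gives

$$0\le v=\mathbb E^{\,\cdot}[\lambda\zeta_O\mathrm e^{-\lambda\zeta_O}g_Q(Z_{\zeta_O})]\le F_kg\quad\text{on }O.$$

Furthermore $\lambda L_O^{-1}D_Og_Q=(I+\lambda L_O^{-1})^2v$. The norm of $\lambda L_O^{-1}$ on $\mathrm L^1(O)$ is $\lambda\|e_O\|_\infty\lesssim1$. Thus

$$2h^d\nu_Q(g)=\int_O\lambda L_O^{-1}D_Og_Q\lesssim\int_Ov\le\int_{\Omega\cap3Q}F_kg.$$

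Hölder's inequality and the bounded overlap of the cubes $3Q$ finish the proof. $\square$

### 3.3 The test

We now combine the estimates in time and in space.

**Theorem 3.4.** *Let $\Omega\subset\mathbb R^d$ be any bounded open set, $\sigma$ any finite Borel measure on $\partial\Omega$, and $a$ as in Section 1.2. Let $1<q<\infty$, $1\le s\le\infty$ and $1<p\le\infty$. Then for all $n\in\mathbb Z$,*

$$K_p(4^{-n})\simeq\big\|(4^{k/p}\gamma_k)_{k\ge n}\big\|_{\ell^r},\tag{9}$$

*with constants depending only on $d,\Lambda,p,q$. In particular, (1) is $\mathrm L^p$-admissible if and only if $(4^{k/p}\gamma_k)_{k\ge0}\in\ell^r$.*

*Proof.* Let $\tau=4^{-n}$. We apply Proposition 2.1 to $\tilde S(t)=\mathrm e^{-t/\tau}S(t)$ and $L+1/\tau$, and mark the resulting quantities with a tilde.

Suppose that the right-hand side $J$ of (9) is finite. By Lemma 3.3 and (7), $S(t_k)$ induces a positive operator $U\to X$ with $t_k\|S(t_k)\|\lesssim\gamma_k$ for $k\ge n$. So $S(t)$ is bounded for every $t>0$. For $k<n$ we have $\|\tilde S(t_k)\|\le\mathrm e^{-t_k/\tau}\|S(\tau)\|$. Consequently $\tilde K\lesssim\tilde W\lesssim J$.

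This gives the admissibility estimate on $[0,\tau]$ for inputs that vanish near $0$. Apply it to $g1_{[\varepsilon,\tau]}$ with bounded $g\ge0$, and let $\varepsilon\to0$. Since $Dg=\int_0^\infty S(t)g\,\mathrm dt$ and $T$ is exponentially stable, we see that $D\colon U\to X$ is bounded. For a general input, the integrals over $[\varepsilon,\tau]$ are bounded in $X$ and converge in $X_{-1}$. Reflexivity of $X$ gives $K_p(\tau)\lesssim J$.

Conversely, suppose that $K_p(\tau)<\infty$. Splitting $(0,\infty)$ into intervals of length $\tau$ and using contractivity of $T$, we find $\tilde K\le K_p(\tau)\sum_{m\ge0}\mathrm e^{-m}$. For $k\ge n$ we have $2\cdot4^k\ge4^k+1/\tau$. Hence, as positive operators,

$$F_k\le\sum_{j\in\mathbb Z}2\cdot4^{k-j}\exp(-4^{k-j-1})\,\tilde V_j.$$

Lemma 3.3 and (7) give $\gamma_k\lesssim\|F_k\|$. Therefore

$$4^{k/p}\gamma_k\lesssim\sum_{j\in\mathbb Z}c_{k-j}\,t_j^{-1/p}\|\tilde V_j\|,\qquad c_m=4^{m(1+1/p)}\exp(-4^{m-1}).$$

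Since $(c_m)\in\ell^1(\mathbb Z)$, Young's inequality and Proposition 2.1 yield $J\lesssim\tilde K\lesssim K_p(\tau)$. $\square$

In the Hilbert space case $q=s=2$ with $2<p<\infty$, the condition reads

$$\sum_{k\ge0}\Big(2^{k(4/p-d)}\max_{Q\in\mathcal Q_k}\int_{\partial\Omega}\Big(\frac{\mathrm d\nu_Q}{\mathrm d\sigma}\Big)^2\mathrm d\sigma\Big)^{p/(p-2)}<\infty.$$

**Remark 3.5.** If (1) is well defined, then

$$\gamma_k\lesssim\|R(4^k,A)B\|\lesssim\sum_{j\ge k}\gamma_j.\tag{10}$$

Indeed, $R(\lambda,A)B=\int_0^\infty\mathrm e^{-\lambda t}S(t)\,\mathrm dt$. Thus $F_k\le R(4^k,A)B$, which gives the first inequality. The second follows from $t_j\|S(t_j)\|\lesssim\gamma_j$ and the monotonicity of $\|S(t)\|$. For $p<\infty$, Young's inequality shows that $\gamma_k$ may be replaced by $\|R(4^k,A)B\|$ in (9).

## 4 Examples with irregular boundaries

From now on, constants may also depend on $\Omega$, $\sigma$ and $s$.

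### 4.1 Bounded boundary values and capacity

For compact $E\subset3Q$, let $\operatorname{cap}(E,3Q)$ be the infimum of $\int|\nabla v|^2$ over all $v\in\mathrm C_c^\infty(3Q)$ with $v\ge1$ on $E$. For a cube of side $h$ define

$$\Theta(Q)=\frac{|\Omega\cap3Q|}{h^d}\cdot\frac{\operatorname{cap}(\overline Q\setminus\Omega,3Q)}{h^{d-2}}.$$

**Corollary 4.1.** *Let $s=\infty$ and $1<p<\infty$, and suppose that $\omega^\xi\ll\sigma$ for all $\xi\in\Omega$. Then (1) is $\mathrm L^p$-admissible if and only if*

$$\Big(2^{k(2/p-d/q)}\,\|(\Theta(Q))_{Q\in\mathcal Q_k}\|_{\ell^q}\Big)_{k\ge0}\in\ell^r.$$

*Proof.* The system is well defined, $\rho=q$, and $\kappa(Q)=\nu_Q(\partial\Omega)$. Put $E=\overline Q\setminus\Omega$.

Both factors of $\Theta(Q)$ are bounded. If $|\Omega\cap3Q|<h^d/2$, then $|E|\ge h^d/2$, and the second factor is bounded below by Poincaré's inequality. So $\Theta(Q)$ is comparable to the smaller of its two factors.

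Let $v$ be the probability of hitting $E$ before leaving $3Q$. It is the Green potential in $3Q$ of the equilibrium measure of $E$, whose mass is comparable to $\operatorname{cap}(E,3Q)$. Since $e_{3Q}\lesssim h^2$, we get $\int v\lesssim h^2\operatorname{cap}(E,3Q)$. Also $v\le1$. Hence

$$\kappa(Q)\lesssim h^{-d}\int_{\Omega\cap3Q}v\lesssim\Theta(Q),$$

and sufficiency follows from Theorem 3.4.

For necessity let $\lambda=h^{-2}$. By (5), $R(\lambda,A)B1=\mathbb E^{\,\cdot}\mathrm e^{-\lambda\zeta_\Omega}$. This function dominates the $\lambda$-equilibrium potential of $E$ in $\mathbb R^d$. The corresponding equilibrium measure has mass

$$\inf\Big\{\int a\nabla f\cdot\nabla f+\lambda f^2:\ f\in\mathrm C_c^\infty(\mathbb R^d),\ f\ge1\text{ on }E\Big\}\gtrsim\operatorname{cap}(E,3Q),$$

as one sees by multiplying $f$ with a cutoff. By the Gaussian lower bound, the resolvent kernel is at least $ch^{2-d}$ on $3Q\times3Q$. Thus $h^{-d}\int_{\Omega\cap3Q}R(\lambda,A)B1\gtrsim\Theta(Q)$, and so

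$$\|R(4^k,A)B1\|_q\gtrsim2^{-kd/q}\,\|(\Theta(Q))_{Q\in\mathcal Q_k}\|_{\ell^q}.\tag{11}$$

Now apply Remark 3.5. $\square$

Inequality (11) holds whenever (1) is well defined, whatever $s$ is. For small $h$, consider a row of cubes passing through the middle of a fixed ball in $\Omega$. It contains adjacent cubes $Q,Q'$ with $|Q\cap\Omega|<h^d/2\le|Q'\cap\Omega|$, and then $\Theta(Q)\gtrsim1$. There are at least $ch^{1-d}$ such rows, so the right-hand side of (11) is at least $c2^{-k/q}$. At $p=2q$ we have $r<\infty$. Remark 3.5 therefore gives the following auxiliary fact:

$$\text{if (1) is $\mathrm L^p$-admissible, then }p>2q.\tag{12}$$

**Example 4.2.** Let $\Omega$ be the von Koch snowflake and $\delta=\log4/\log3$. Near each boundary point, and at each small scale, both $\Omega$ and its complement contain balls of comparable size. Hence $\sum_{Q\in\mathcal Q_k}\Theta(Q)^q\simeq2^{k\delta}$. In the setting of Corollary 4.1, the system is $\mathrm L^p$-admissible exactly for $p>2q/(2-\delta)$. For $q=2$ this threshold is approximately $5.42$.

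**Remark 4.3.** For $q=2$, the threshold for bounded boundary values can always be reached with a Hilbert input space. Write $|\nu_Q|=\nu_Q(\partial\Omega)$ and $m_k=\sum_{Q\in\mathcal Q_k}|\nu_Q|^2$. Choose

$$\sigma=\sum_{k\ge0}\frac1{(1+k)^2m_k}\sum_{Q\in\mathcal Q_k}|\nu_Q|\,\nu_Q.$$

If $\nu_Q\neq0$, then $\mathrm d\nu_Q/\mathrm d\sigma\le(1+k)^2m_k/|\nu_Q|$. For $s=2$ this gives $\kappa(Q)^2\le(1+k)^2m_k$. So $\gamma_k$ exceeds its value for $s=\infty$ by a factor of at most $1+k$. Consequently, $\mathrm L^p$-admissibility for bounded boundary values implies admissibility for $U=\mathrm L^2(\sigma)$ at every larger exponent.

### 4.2 Exterior cones

In the rest of the paper, $a=I$ and $\sigma=\mathscr H^{d-1}|_{\partial\Omega}$.

Let $G$ be a bounded open set with *Ahlfors regular* boundary. This means that $\mathscr H^{d-1}(\partial G\cap\mathrm B(y,b))\simeq b^{d-1}$ for $y\in\partial G$ and $0<b\le\operatorname{diam}G$. Write $\delta(\xi)=\operatorname{dist}(\xi,\partial G)$ and

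$$\mathcal Nv(y)=\sup\{|v(\xi)|:\ \xi\in G,\ |\xi-y|<2\delta(\xi)\}.$$

Then $|v(\xi)|\lesssim\delta(\xi)^{1-d}\int_{\partial G\cap\mathrm B(\xi,2\delta(\xi))}\mathcal Nv$. If $Q$ meets $\partial G$, Fubini's theorem gives $\int_{G\cap3Q}|v|\lesssim h\int_{\partial G\cap CQ}\mathcal Nv$.

Suppose that $\Omega\cap3Q\subset G$ and that $g\ge0$ vanishes outside $\partial\Omega\cap\partial G$. The maximum principle and $e_O\lesssim h^2$ yield

$$\nu_Q(g)\lesssim h^{-(d-1)/s}\,\|\mathcal N(D_Gg)\|_{\mathrm L^s(\partial G)}.\tag{13}$$

If $G$ is a Lipschitz domain and $s\ge2$, the last norm is at most $C\|g\|_s$ by Dahlberg's theorem [8].

**Corollary 4.4.** *Suppose that every point of $\partial\Omega$ is the vertex of an open cone in $\mathbb R^d\setminus\Omega$ of fixed aperture and height. If $s\ge\max\{2,q\}$, then (1) is $\mathrm L^p$-admissible if and only if $p>2q$.*

*Proof.* After shrinking the cones, split $\partial\Omega$ into finitely many Borel sets $E_i$ of small diameter, each admitting a common cone direction. Near $E_i$, the union of the cones with vertices in $E_i$ is bounded by a Lipschitz graph containing $E_i$. So there is a bounded Lipschitz domain $G_i$ with $E_i\subset\partial G_i$ that contains the part of $\Omega$ near $E_i$. In particular $\sigma$ is finite.

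For small $h$, (13) gives $\kappa(Q)\lesssim h^{-(d-1)/s}$, and at most $Ch^{1-d}$ cubes meet $\partial\Omega$. Hence $\gamma_k\lesssim2^{-k/q}$ for large $k$. The claim follows from Theorem 3.4 and (12). $\square$

### 4.3 Ahlfors regular boundaries

A domain satisfies the *corkscrew condition* if $\Omega\cap\mathrm B(y,b)$ contains a ball of radius $cb$ whenever $y\in\partial\Omega$ and $b\le\operatorname{diam}\Omega$. The *$\mathrm L^q$ Dirichlet problem is solvable* if $\|\mathcal N(Dg)\|_{\mathrm L^q(\sigma)}\lesssim\|g\|_{\mathrm L^q(\sigma)}$ for continuous $g$.

We use two known results for corkscrew domains with Ahlfors regular boundary in dimension $d\ge3$.

- By the Poisson kernel criterion of [20, Section 9], the $\mathrm L^q$ Dirichlet problem is solvable if
$$\omega^\xi\ll\sigma\quad\text{and}\quad\|\mathrm d\omega^\xi/\mathrm d\sigma\|_{\mathrm L^{q'}(\sigma)}\lesssim\delta(\xi)^{-(d-1)/q}\quad\text{for all }\xi\in\Omega.\tag{14}$$
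That criterion only requires the bound on boundary balls near $\xi$ of radius comparable to $\delta(\xi)$.
- By [3, Theorem 1.3], it is solvable for some $q<\infty$ if and only if $\partial\Omega$ is uniformly rectifiable and $\Omega$ satisfies the weak local John condition. For these notions see [3, Definitions 2.3 and 2.13].

**Theorem 4.5.** *Let $d\ge3$, and let $\Omega$ be a bounded corkscrew domain with Ahlfors regular boundary. Let $a=I$, $X=\mathrm L^q(\Omega)$ and $U=\mathrm L^q(\partial\Omega)$. For each $p\in(2q,\infty]$ the following are equivalent.*

*(a) $K_p(\tau)\lesssim\tau^{\frac1{2q}-\frac1p}$ for $0<\tau\le1$.*

*(b) System (1) is well defined and satisfies the Weiss condition (2) with exponent $2q$.*

*(c) The $\mathrm L^q$ Dirichlet problem is solvable.*

*These conditions hold for some $q\in(1,\infty)$ if and only if $\partial\Omega$ is uniformly rectifiable and $\Omega$ satisfies the weak local John condition.*

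*Proof.* By Theorem 3.4, (a) is equivalent to

$$\gamma_k\lesssim2^{-k/q},\qquad k\ge0.\tag{15}$$

By (10), so is (b). Here complex and small $\lambda$ are covered by $|R(\lambda,A)Bg|\le R(\operatorname{Re}\lambda,A)B|g|\le D|g|$.

If (c) holds, apply (13) with $G=\Omega$ and continuous $g$. This gives $\kappa(Q)\lesssim h^{-(d-1)/q}$, which is (15).

Conversely, assume (15). Lemma 3.3 and exponential stability give $\|S(t)\|_{U\to X}\lesssim t^{-1+1/(2q)}$ for all $t>0$. The Gaussian upper bound then implies $\|S(t)\|_{U\to\mathrm L^\infty}\lesssim t^{-1-(d-1)/(2q)}$.

Let $g\ge0$ be bounded, let $\xi\in\Omega$, and write $\delta=\delta(\xi)$. Split $Dg=\int_0^\infty S(t)g\,\mathrm dt$ at $t=\delta^2$ and average over $\mathrm B(\xi,\delta)$. The mean value property gives

$$Dg(\xi)\lesssim\delta^{-d/q}\int_0^{\delta^2}\|S(t)g\|_q\,\mathrm dt+\int_{\delta^2}^\infty\|S(t)g\|_\infty\,\mathrm dt\lesssim\delta^{-(d-1)/q}\|g\|_U.$$

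By duality this is (14), so (c) holds. The last assertion follows from [3]. $\square$

## 5 Applications to the input space $\mathrm L^2(\partial\Omega)$

Now let $d=2$, $X=\mathrm L^2(\Omega)$ and $U=\mathrm L^2(\partial\Omega)$. By (12), the set of admissible exponents is empty or is an interval in $(4,\infty]$ containing $\infty$. We show that there is no other restriction.

Fix angles $\varepsilon_j\in(0,1/10]$ for $j\ge2$, and put $\ell_j=2^{-j}$. Let $W_j$ be the closed infinite wedge with vertex $z_j=(\ell_j,\ell_j)$ and total angle $\varepsilon_j$ that opens vertically downwards. Define

$$\Omega=(0,1)^2\setminus\bigcup_{j\ge2}W_j,\qquad\beta_j=(\ell_j/\varepsilon_j)^{1/2}.$$

Thus $\Omega$ is a square with disjoint thin triangles removed, and the triangles shrink geometrically to a corner. It is a Jordan domain with Ahlfors regular boundary.

Let $\Gamma_j=\partial\Omega\cap W_j$, and let $\Gamma_0$ be the rest of $\partial\Omega$. For a function $g$ on $\partial\Omega$ write $g_j=g1_{\Gamma_j}$.

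**Lemma 5.1.** *We have $\gamma_{j+3}\gtrsim\beta_j$ for $j\ge2$. For bounded $g\ge0$ and $k\ge0$,*

$$G_k(g)\lesssim2^{-k/2}\|g_0\|_2+\sum_{j\ge2}2^{-|j-k|/2}\beta_j\|g_j\|_2.\tag{16}$$

*Proof.* Fix $j$ and let $\alpha=\pi/(2\pi-\varepsilon_j)$, so that $2\alpha-1\simeq\varepsilon_j$. In suitable complex coordinates centered at $z_j$, the map $z\mapsto z^\alpha$ takes $\mathbb C\setminus W_j$ onto the upper half-plane. The Poisson kernel of $\mathbb C\setminus W_j$ is therefore $P(\xi^\alpha,z^\alpha)\,\alpha|z|^{\alpha-1}$, where $P$ is the kernel of the half-plane.

For $|z|\le|\xi|/2$ this kernel is at most $C|\xi|^{-\alpha}|z|^{\alpha-1}$. The integral of its square over this part of $\partial W_j$ is at most $C/(\varepsilon_j|\xi|)$. Over the remaining part, the substitution $y=z^\alpha$ bounds the integral by

$$C|\xi|^{\alpha-1}\int_{\mathbb R}P(\xi^\alpha,y)^2\,\mathrm dy\simeq\frac{|\xi|^{\alpha-1}}{\operatorname{Im}\xi^\alpha}\simeq\frac1{\operatorname{dist}(\xi,W_j)}.$$

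The last step is Koebe's estimate. The maximum principle now gives

$$Dg_j(\xi)\lesssim\big(\varepsilon_j\operatorname{dist}(\xi,W_j)\big)^{-1/2}\|g_j\|_2.\tag{17}$$

Return to the original coordinates. Let $Q\in\mathcal Q_k$ meet $\Gamma_j$, and recall that $\nu_Q(g_j)\lesssim h^{-2}\int_{\Omega\cap3Q}Dg_j$. If $h\le\ell_j$, integrating (17) yields

$$h\,\nu_Q(g_j)\lesssim(h/\ell_j)^{1/2}\beta_j\|g_j\|_2.$$

Suppose that $h>\ell_j$. By (17), the integral of $Dg_j$ over $\Omega\cap\mathrm B(0,4\ell_j)$ is at most $C\ell_j\beta_j\|g_j\|_2$. Also $Dg_j\lesssim\ell_j^{-1}\beta_j\|g_j\|_2$ on the arc $|\xi|=4\ell_j$. In the part of the first quadrant outside this arc, the harmonic measure of the arc is at most $C(\ell_j/|\xi|)^2$. Hence $Dg_j(\xi)\lesssim\ell_j\beta_j|\xi|^{-2}\|g_j\|_2$ there. It follows that

$$h\,\nu_Q(g_j)\lesssim\frac{\ell_j}h\log\Big(\frac{2h}{\ell_j}\Big)\beta_j\|g_j\|_2\lesssim(\ell_j/h)^{1/2}\beta_j\|g_j\|_2.$$

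Finally, (13) with $G=(0,1)^2$ gives $h\,\nu_Q(g_0)\lesssim h^{1/2}\|g_0\|_2$. In all three bounds we may replace $g$ by $g1_Q$. Taking $\ell^2$-norms over $Q$ and then summing over $j$ proves (16).

For the lower bound take $h=\ell_j/8$ and $Q=[\ell_j,\ell_j+h)\times[\ell_j-h,\ell_j)$. The set $O=\Omega\cap3Q$ contains the sector $\mathrm B(z_j,h)\setminus W_j$, which $z\mapsto z^\alpha$ maps onto a half-disc.

Let $\xi$ lie in the disc of radius $h/8$ about $z_j+(0,h/2)$. Then $e_O(\xi)\gtrsim h^2$. For $0<|z-z_j|<h/2$, the Poisson kernel of the sector at a point $z$ of the right side of $W_j$ is at least $ch^{-\alpha}|z-z_j|^{\alpha-1}$. These points lie in $Q$, so $\mathrm d\nu_Q/\mathrm d\sigma$ has the same lower bound there. Thus $\kappa(Q)^2\gtrsim1/(\varepsilon_jh)$, and $\gamma_{j+3}\ge h\kappa(Q)\gtrsim\beta_j$. $\square$

**Theorem 5.2.** *Consider the heat equation with $X=\mathrm L^2(\Omega)$ and $U=\mathrm L^2(\partial\Omega)$. Each of the following occurs on a planar Jordan domain with Ahlfors regular boundary.*

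*(a) For any given $p_0\in[4,\infty]$, the system is $\mathrm L^p$-admissible exactly for $p>p_0$.*

*(b) For any given $p_0\in(4,\infty]$, it is $\mathrm L^p$-admissible exactly for $p\ge p_0$.*

*(c) For any given $p_0\in(4,\infty]$, it is well defined and the input elements $Bg$, $\|g\|_U\le1$, are $\mathrm L^{p_0}$-admissible with uniformly bounded constants, but $B$ is not $\mathrm L^{p_0}$-admissible.*

*Proof.* Exponents $p\le4$ are excluded by (12). For $p>4$, put $c=1/2-2/p>0$. Then

$$4^{k/p}2^{-|j-k|/2}\le4^{j/p}2^{-c|j-k|}.$$

Theorem 3.4, Lemma 5.1 and Young's inequality show that the system is $\mathrm L^p$-admissible if and only if

$$(4^{j/p}\beta_j)_{j\ge2}=\Big(\big(2^{-j(1-4/p)}/\varepsilon_j\big)^{1/2}\Big)_{j\ge2}\in\ell^r,\qquad\frac1r=\frac12-\frac1p.$$

Note that $2\le r<\infty$. For (a), take $\varepsilon_j=\frac1{10}2^{-j(1-4/p_0)}$. For (b), take $\varepsilon_j=\min\{\frac1{10},\,j^22^{-j(1-4/p_0)}\}$.

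For (c), use the domain from (a) and let $p=p_0$. Then $4^{j/p}\beta_j$ is constant. For bounded $g\ge0$ and $k\ge0$, Lemma 3.3 and (16) give

$$t_k^{1/p'}\|S(t_k)g\|_2\lesssim2^{-ck}\|g_0\|_2+\sum_{j\ge2}2^{-c|j-k|}\|g_j\|_2.$$

The $\ell^2$-norm of the right-hand side over $k\ge0$ is at most $C\|g\|_2$, and hence so is its $\ell^r$-norm. The terms with $k<0$ are controlled by exponential stability. Proposition 2.1, applied with input space $\mathbb C$, yields

$$\Big\|\int_0^\infty v(t)S(t)g\,\mathrm dt\Big\|_2\lesssim\|g\|_2\|v\|_{p}.$$

By positivity and monotone convergence, this extends to all $g\in U$ and all scalar $v\in\mathrm L^p$. Taking $v=1_{[0,1]}$ and using exponential stability shows that $D$ is bounded. So the system is well defined and the elements $Bg$ are uniformly admissible. By (a), $B$ is not $\mathrm L^{p_0}$-admissible. $\square$

By [22, Theorem 5.2], uniform admissibility of the elements $Bg$ implies admissibility of $B$ when the generator has the $p$-Weiss property. Part (c) shows that this hypothesis cannot be dropped for any $p>4$, even for Dirichlet control of the heat equation. For $p_0=\infty$, the construction gives an exponentially stable heat equation with a bounded Dirichlet map that is not input-to-state stable for inputs in $\mathrm L^\infty([0,\infty),\mathrm L^2(\partial\Omega))$.
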